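# On the Extraction of Atoms from Non-Flat Moment Matrices in Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points are usually extracted from a moment matrix by diagonalizing a random linear combination of the truncated multiplication matrices and taking Rayleigh quotients. The routine is justified by flatness, which makes these matrices commute. In one variable it remains meaningful without flatness, because it returns the zeros of an orthogonal polynomial. We ask what it returns in several variables, when the measure has a continuous part and the matrices do not commute. We prove that the unmodified routine finds every isolated atom exponentially fast, and we determine the exact exponent for atoms outside the convex hull of the continuous part. At most positions it also finds an atom placed inside the continuous part. The continuous part itself can be lost: for any smooth positive density on a ball, the output collapses onto a line. As an application, the routine extracts isolated minimizers from exact moment-SOS relaxations even when the other minimizers form a continuum.

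## 1. Introduction

**Motivation.** The last step of the moment-SOS hierarchy turns a matrix of pseudo-moments into candidate minimizers. Karapetyan, Ma, Wodecki and Mareček [1] observed that, in one variable, the Gelfand–Naimark–Segal (GNS) matrix used for this step in TSSOS is a Jacobi matrix. This explains the output for a measure made of intervals and separate atoms. Some points converge to the atoms, most fill the intervals, and a bounded number pollute the gaps.

The same routine runs in $d$ variables. Without flatness the $d$ GNS matrices generally do not commute, so there is no joint spectrum to compute. Moreover, the random projection typically places an atom in the middle of the projected continuous part, where the mean eigenvalue spacing at order $n$ is about $n^{-d}$. It is therefore not clear that the output means anything.

**Overview of prior work.** Under flatness [3], the routine is exact [4, 5, 6]. Its stability is known for nearly flat moment matrices [7] and for nearly commuting families [8, 9]. These analyses compare the whole family with a commuting one.

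In one variable, the attraction of zeros to atoms goes back to Gonchar [10], and zeros in gaps are described in [11, 12]. The paper [1] uses this theory to obtain exponential convergence for one interval, and convergence without a rate for several intervals. It assumes throughout that the atoms avoid the continuous part.

In several variables, non-flat data have been treated by other means, chiefly the Christoffel function [13]. The sequel [2] takes that route and regards GNS extraction as unavailable once there is a non-atomic part. We know of no earlier convergence result for the routine in that situation.

**Contributions.**

1. *A guarantee without commutativity.* A single approximate joint eigenvector forces a nearby output point, whatever the rest of the matrices looks like (Theorem 5.1).
2. *Isolated atoms.* These are found exponentially fast for every compactly supported measure (Corollary 5.2). Theorem 5.3 gives sharp exponents.
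3. *Embedded atoms.* On the line and on algebraic curves, every atom is found. In full dimension, an atom inside the continuous part is found with error $O(1/n)$ at most positions (Theorem 5.4).
4. *The continuous part.* We identify the slab averages of the output and prove collapse on balls and shells (Theorem 5.5).
5. *Algorithms.* A filter removes all non-atoms (Theorem 4.2), and the guarantee extends to pseudo-moments (Theorem 6.1).

## 2. Preliminaries

Let $\mathcal P_n$ be the real polynomials of degree at most $n$ in $d$ variables. Let $L$ be a linear functional on $\mathcal P_{2n+2}$ with $L(1)>0$ and with positive semidefinite moment matrix $M_{n+1}$. The GNS space $\mathcal P_n/\{p:L(p^2)=0\}$ carries the inner product $L(pq)$ and has dimension $N=\operatorname{rank}M_n\le\binom{n+d}{d}$. The truncated multiplication operators are the symmetric operators given by
$$\langle X_ip,q\rangle=L(x_ipq).$$
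We write $X_\theta=\sum_i\theta_iX_i$ and $z(v)=(\langle X_iv,v\rangle)_{i=1}^d$.

> **Algorithm 1** (`Extract`; see [4, 5, 6, 9]).
> 1. Draw $\theta$ uniformly from the unit sphere of $\mathbb R^d$.
> 2. Compute an orthonormal eigenbasis $v_1,\dots,v_N$ of $X_\theta$, with eigenvalues $\lambda_k$.
> 3. Return the points $z_k=z(v_k)$.

We assume exact arithmetic. Note that $\theta\cdot z_k=\lambda_k$. If $L$ is integration against a measure $\mu$, then
$$z_k=\int x\,v_k^2\,d\mu,\qquad \int(\theta\cdot x-\lambda_k)\,v_k\,p\,d\mu=0\quad(p\in\mathcal P_n).\tag{2.1}$$

We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $|E|$ for the Lebesgue measure of a set. The Christoffel function is
$$\Lambda_n^\mu(a)=\min\{\|p\|_\mu^2:p\in\mathcal P_n,\ p(a)=1\}.$$
Constants $c,C>0$ may change from line to line and never depend on $n$.

## 3. Problem definition

Theorem 5.1 needs no hypothesis on $L$. The finer results concern the following multivariate version of the measures in [1].

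**Assumption 3.1.** We have $\mu=\nu+\sum_{i=1}^rw_i\delta_{a^i}$, where:

- $\nu$ is a finite measure with nonempty compact support $K$, and $\nu\ge c_0\,dx|_K$ for some $c_0>0$;
- $K$ is a union of closed convex sets, each containing a ball of one fixed radius;
- the points $a^i$ are distinct and lie outside $K$, and $w_i>0$.

Finite unions of convex bodies qualify as $K$, and so do spherical shells. The measure $\nu$ may have a singular part.

The rates will involve Siciak's extremal function
$$V(a)=\lim_{n\to\infty}\tfrac1n\log\max\{|p(a)|:p\in\mathcal P_n,\ |p|\le1\text{ on }K\}.$$
It is finite, and it is positive for $a\in\mathbb R^d\setminus K$.

**Definition 3.2.** The *extraction error* $\operatorname{err}_n(a,\theta)$ is the supremum of $\min_k|z_k-a|$ over all choices of eigenbasis in step 2.

This function is semialgebraic in $\theta$, hence measurable. All expectations are over $\theta$.

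**Problem 3.3.** Run Algorithm 1 on the moments of $\mu$, ignoring the failure of flatness. For which atoms $a$ does $\operatorname{err}_n(a,\theta)$ tend to zero, and how fast? Where do the other output points go?

## 4. Our results

### 4.1. Our results on the extracted points

The following statement summarizes Theorems 5.3–5.5.

**Theorem 4.1 (Behavior of the output, informal).** *For measures as in Assumption 3.1, the error at an atom $a$ depends on its position as follows.*

| Position of $a$ | Extraction error | Valid for |
|---|---|---|
| outside $\operatorname{conv}K$ | exactly $e^{-2nV(a)+o(n)}$ | every $a$, almost every $\theta$ |
| in $\operatorname{conv}K\setminus K$ | at most $e^{-nV(a)+o(n)}$ | every $a$, almost every $\theta$ |
| in $K$ | $O(1/n)$ | most $a$, every $\theta$ |

*For $d\ge2$, the other points need not fill $K$, and a positive fraction of them can stay away from the support.*

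### 4.2. Arriving at an algorithm

The point $z_k$ is the gradient of the eigenvalue $\lambda_k(\theta)$. An isolated atom $a$ forces some eigenvalue to stay exponentially close to $\theta\cdot a$ for all $\theta$. The eigenvalues are algebraic functions of degree at most $N$, so they cannot oscillate quickly inside so thin a strip. For most $\theta$, the gradient must therefore be close to $a$.

It remains to discard the other points. The univariate test of [1] compares two consecutive orders, and Section 7 shows that it fails for $d\ge2$. We test each candidate with the Christoffel function instead.

### 4.3. Algorithms leveraging the theory

> **Algorithm 2** (`Atoms`), with parameters $\tau>0$ and $0<\kappa<1$.
> 1. Run Algorithm 1 and put $m=\lfloor\kappa n\rfloor$.
> 2. Return those $z_k$ for which $\Lambda^\mu_m(z_k)\ge\tau$.

**Theorem 4.2.** *Let Assumption 3.1 hold with $\nu$ atomless and $r\ge1$. Let $\tau<\min_iw_i$, and let $\kappa$ be sufficiently small. There is $c>0$ such that, for all large $n$ and with probability at least $1-e^{-cn}$, the output of Algorithm 2 is within Hausdorff distance $e^{-cn}$ of $\{a^1,\dots,a^r\}$.*

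Accuracy $\varepsilon$ thus requires order $O(\log(1/\varepsilon))$ and one symmetric eigenproblem of size $O(\log^d(1/\varepsilon))$.

*Proof.* By Corollary 5.2 and Markov's inequality, with probability at least $1-e^{-c_1n}$ each $a^i$ has a candidate $z$ within distance $e^{-c_1n}$. By (A.1), gradients of polynomials $p\in\mathcal P_m$ are at most $C^m\|p\|_\mu$ on any fixed ball. Hence
$$|p(z)|\le\big(w_i^{-1/2}+C^me^{-c_1n}\big)\|p\|_\mu ,$$
and $z$ is kept when $\kappa$ is small and $n$ is large.

Conversely, let $z$ be kept. It lies in the convex hull of $\operatorname{supp}\mu$, whose diameter we call $B$. Fix $\delta>0$ such that every $\delta$-ball has $\nu$-mass below $\tau/2$, and every $a^i$ is more than $2\delta$ from the rest of the support. The polynomial
$$b(x)=(1-|x-z|^2/B^2)^{\lfloor(m-1)/2\rfloor}$$
is bounded by $1$ on the support, and is exponentially small there outside $B(z,\delta)$. Testing $\Lambda_m^\mu(z)$ with $b$ shows that $z$ is within $\delta$ of some $a^i$. If $z\ne a^i$, testing with $b(x)\,(x-a^i)\cdot(z-a^i)/|z-a^i|^2$ gives $\tau\le Ce^{-c_2n}|z-a^i|^{-2}$. ∎

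## 5. New results on the extracted points

### 5.1. Extraction without commutativity

**Theorem 5.1.** *For every $L$ as in Section 2, every $a\in\mathbb R^d$, and every $p\in\mathcal P_n$ with $L(p^2)>0$,*
$$\mathbb E\operatorname{err}_n(a,\theta)\le dN\left(\frac{L(|x-a|^2p^2)}{L(p^2)}\right)^{1/2}.$$

**Corollary 5.2.** *Let $\mu$ be any probability measure supported in $\{|x-a|\le B\}$, with $\mu(\{a\})=w>0$.*

1. *If $\mu(0<|x-a|<\Delta)=0$ for some $0<\Delta<B$, then*
$$\mathbb E\operatorname{err}_n(a,\theta)\le 2dNB\,w^{-1/2}e^{-(n-1)\Delta/B}.$$
2. *Let $D\ge1$ be an integer. If $N=O(n^D)$ and $\mu(0<|x-a|\le t)=o(t^{2D-2})$ as $t\to0$, then $\mathbb E\operatorname{err}_n(a,\theta)\to0$. In particular, this holds for every atom of every compactly supported measure on an algebraic curve.*

Both statements are proved in Section A.2.

### 5.2. Atoms off the continuous part

**Theorem 5.3 (Exponents).** *Under Assumption 3.1, for almost every $\theta$ and every $i$,*
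$$\limsup_{n\to\infty}\tfrac1n\log\operatorname{err}_n(a^i,\theta)\le-V(a^i).$$
*If $a^i\notin\operatorname{conv}K$, then for almost every $\theta$,*
$$\lim_{n\to\infty}\tfrac1n\log\operatorname{err}_n(a^i,\theta)=-2V(a^i).$$

The proof is in Section A.3. The second limit includes directions for which $\theta\cdot a^i$ lies inside the projection of $K$. Section 7 shows that the first bound can be attained.

### 5.3. Atoms inside the continuous part

For an atom inside a bounded density, Theorem 5.1 gives only $O(n^{d/2-1})$, which does not tend to zero when $d\ge2$. A different argument shows that the atom is nevertheless found.

**Theorem 5.4 (Embedded atoms).** *Let $\mu$ satisfy Assumption 3.1. Fix a unit vector $\theta$ and numbers $w,\varepsilon>0$. There is $C$ with the following property. For every large $n$ there is a set $E_n\subset K$ with $|E_n|\le\varepsilon$ such that, for each $a\in K\setminus E_n$, the operator $X_\theta$ of $\mu_a=\mu+w\delta_a$ has a simple eigenvalue $\lambda$ with unit eigenvector $v$ satisfying*
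$$|\lambda-\theta\cdot a|\le\frac C{n^{d+1}},\qquad |z(v)-a|\le\frac Cn,\qquad \Big|\Big(\int v\,d\mu_a\Big)^2-w\Big|\le\frac C{\sqrt n}.$$

The proof is in Sections A.4–A.6. The last estimate says that the usual Gauss weight recovers the mass of the atom.

### 5.4. The continuous part

Let $\mu_K$ be the pluripotential equilibrium probability measure of $K$.

**Theorem 5.5.** *Fix $\theta$ and any choice of eigenbases.*

1. *Under Assumption 3.1, for every continuous $\varphi:\mathbb R\to\mathbb R$,*
$$\frac1N\sum_k\varphi(\theta\cdot z_k)\,(1,z_k)\longrightarrow\int\varphi(\theta\cdot x)\,(1,x)\,d\mu_K .$$
2. *Let $d\ge2$ and $K=\{r_1\le|x|\le r_2\}$, where $0\le r_1<r_2$. Let $\mu$ be the sum of a positive $C^1$ density on $K$ and finitely many atoms placed anywhere. Then*
$$\frac1N\sum_k\operatorname{dist}(z_k,\mathbb R\theta)=O(n^{-1/2}).$$
*If the density is radial and there are no atoms, every $z_k$ lies on $\mathbb R\theta$.*

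The proof is in Section A.7. By the first part, the output has asymptotically the same mass and barycenter as $\mu_K$ in each slab orthogonal to $\theta$. By the second, all transverse spread may be lost.

## 6. Pseudo-moments and the truncated GNS

Let $f^*$ be the minimum of a polynomial $f$ on $\{g_j\ge0,\ 1\le j\le J\}$, and put $g_0=1$. Suppose that the quadratic module $Q$ generated by the $g_j$ is Archimedean. The relaxation of order $n+1$ minimizes $L(f)$ subject to $L(1)=1$ and to $L(g_jp^2)\ge0$ whenever $\deg(g_jp^2)\le2n+2$.

**Theorem 6.1.** *Suppose that $f-f^*\in Q$, and let $a$ be an isolated point of the set of global minimizers. Assume one of the following.*

- *(a) $Q$ is closed under products, as in Schmüdgen's hierarchy.*
- *(b) $a$ is a KKT point, and the Hessian of the Lagrangian is positive definite on the orthogonal complement of the constraint gradients with positive multipliers.*

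*Let $L_n$ be optimal solutions such that, for large $n$,*
$$p(a)^2\le n^CL_n(p^2)\qquad(p\in\mathcal P_n).\tag{6.1}$$
*Then $\mathbb E\operatorname{err}_n(a,\theta)\le Ce^{-cn}$.*

The proof is in Section A.8. No representing measure is assumed, and the other minimizers may form a set of any dimension.

Condition (6.1) says that the solver does not ignore $a$. It holds for the limit of the central path of a strictly feasible relaxation. Indeed, let $L^t$ minimize $L(f)-t\sum_j\log\det M_j(L)$, where the $M_j$ are the moment and localizing matrices, of total size $D_n=O(n^d)$. Differentiating toward $\delta_a$ gives
$$\sum_j\operatorname{tr}\big(M_j(L^t)^{-1}M_j(\delta_a)\big)\le D_n+\frac{f^*-L^t(f)}t\le D_n .$$
The term $j=0$ yields $p(a)^2\le D_nL^t(p^2)$, and we let $t\to0$.

## 7. Illustrations

**An atom in a symmetric gap.** Let $d=1$, let $\nu$ be even with $0\notin K$, and let $\mu=\nu+w\delta_0$. For odd $n$, the operator of $\nu$ has an even number of simple eigenvalues $\lambda_j$, symmetric about $0$. At most one lies in the central gap, so none does. By (A.5), the eigenvalues for $\mu$ in that gap solve
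$$w\lambda^2\sum_j\frac{v_j(0)^2}{\lambda_j^2-\lambda^2}=1,$$
where the $v_j$ are the eigenvectors for $\nu$. The ones nearest to $0$ therefore satisfy $|\lambda|\asymp\Lambda_n^\nu(0)^{1/2}=e^{-nV(0)+o(n)}$. The first bound of Theorem 5.3 is attained.

**A shell.** Let $\mu$ be uniform on a spherical shell, with $d\ge2$. By Theorem 5.5, $z_k=\lambda_k\theta$ for all $k$. The measure $\mu_K$ charges every slab through the origin (Section A.7), so a positive fraction of the output lies well inside the hole.

Moreover, $X_\theta$ interchanges the even and odd parts of $\mathcal P_n$. These have different dimensions, so $X_\theta$ is singular. The center of the hole is thus returned for every $n$ and every $\theta$. No comparison of orders or directions can reject it.

**Gaussian cubature.** For the measures of Berens, Schmid and Xu [17], the $X_i$ commute, and the output consists of the nodes of a Gaussian cubature rule. Collapse is therefore not universal.

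## 8. Conclusion

In several variables, the standard extraction routine continues to find atoms after flatness and commutativity have failed. Unlike in one variable, it cannot be trusted on the continuous part.

Three questions remain open. We do not know whether the exponent $2V$ holds at almost every position in $\operatorname{conv}K\setminus K$. We do not know whether a random $\theta$ removes the exceptional positions in Theorem 5.4. We have not analyzed rounding errors or numerical rank truncation.

## Appendix A. Proofs

### A.1. Standard inequalities

Under Assumption 3.1, let $p$ be a complex polynomial of degree at most $n$, with $n\ge1$, and let $K'\subset\operatorname{int}K$ be compact. Then
$$|p(x)|\le Cn^de^{Cn\sqrt{\operatorname{dist}(x,K)}}\,\|p\|_\nu\qquad(x\in\mathbb R^d),\tag{A.1}$$
$$|p(b+u/n)|\le Cn^{d/2}e^{C|u|}\,\|p\|_\nu\qquad(b\in K',\ u\in\mathbb C^d).\tag{A.2}$$

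For (A.1), Markov's inequality [20] on a convex piece of $K$ shows that $|p|$ exceeds half its maximum on a set of volume $cn^{-2d}$. Outside the piece, apply Chebyshev's growth bound on the line through $x$ and the center of the inscribed ball.

For (A.2), expand $p$ in tensor Legendre polynomials on a small cube centered at $b$. Orthonormal Legendre polynomials are uniformly bounded on $[-\frac12,\frac12]$, and the Bernstein–Walsh inequality on that interval supplies the factor $e^{C|u|}$.

From (A.1) we obtain
$$\Lambda_n^\nu(a)=e^{-2nV(a)+o(n)}.\tag{A.3}$$
Also $|\partial K|=0$, since $\operatorname{int}K$ has positive lower density at every point of $K$.

For odd $k$, let $S_k(t)=\sin(k\arcsin t)/(kt)$. This is an even polynomial of degree $k-1$, so $S_k(|x|)$ is a polynomial in $x$. It satisfies
$$|S_k(t)|\le\min\Big(1,\frac1{k|t|}\Big)\ \text{ on }[-1,1],\qquad S_k(t/k)\to\operatorname{sinc}t=\frac{\sin t}t,\tag{A.4}$$
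with locally uniform convergence on $\mathbb C$.

### A.2. Proof of Theorem 5.1 and Corollary 5.2

Put $A_i=X_i-a_iI$ and $\eta^2=L(|x-a|^2p^2)/L(p^2)$. For each unit $\theta$ we have
$$\|A_\theta p\|^2\le L\big((\theta\cdot(x-a))^2p^2\big)\le\eta^2\|p\|^2.$$
Hence every eigenbasis of $A_\theta$ contains a vector with eigenvalue in $[-\eta,\eta]$.

For a unit vector $e\perp\theta$, let $s(\theta,e)$ be the maximum of $|\langle A_ev,v\rangle|$ over all unit eigenvectors $v$ of $A_\theta$ with eigenvalue in $[-\eta,\eta]$. Complete $\theta$ to a Haar-distributed orthonormal frame $(\theta,e_2,\dots,e_d)$. Then
$$\operatorname{err}_n(a,\theta)\le\eta+\sum_{j=2}^ds(\theta,e_j).$$

Fix an orthonormal pair $(\theta,e)$, and put $\theta(t)=\theta\cos t+e\sin t$ and $A(t)=A_{\theta(t)}$. By Rellich's theorem [18, Ch. II, §6], $A(t)$ has analytic eigenvalues $\ell_k(t)$ and an analytic orthonormal eigenbasis $y_k(t)$. Differentiation gives the Hellmann–Feynman formula
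$$\langle A'y_k,y_l\rangle=\ell_k'\,\delta_{kl}\qquad\text{whenever }\ell_k(t)=\ell_l(t).$$
Outside a discrete set of $t$, two branches agree only if they are identical. For those $t$, every unit eigenvector $v$ with eigenvalue $\ell_k(t)$ has $\langle A'v,v\rangle=\ell_k'(t)$. Therefore
$$s(\theta(t),\theta'(t))\le\sum_k|\ell_k'(t)|\,\mathbf 1_{\{|\ell_k(t)|\le\eta\}} .$$

For all but finitely many $h$, the function $\det(A(t)-hI)=\prod_k(\ell_k(t)-h)$ is a nonzero trigonometric polynomial of degree at most $N$. So at most $2N$ pairs $(k,t)$ with $0\le t<2\pi$ satisfy $\ell_k(t)=h$. Changing variables gives
$$\int_0^{2\pi}s(\theta(t),\theta'(t))\,dt\le\int_{-\eta}^\eta2N\,dh=4N\eta .$$
Rotation in the plane of $\theta$ and $e_j$ preserves Haar measure, so $\mathbb E\,s(\theta,e_j)\le2N\eta/\pi$. This proves Theorem 5.1.

For the first part of Corollary 5.2 we use a Chebyshev polynomial, as in the Kaniel–Paige–Saad analysis of the Lanczos method:
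$$p(x)=T_{\lfloor n/2\rfloor}\!\left(\frac{B^2+\Delta^2-2|x-a|^2}{B^2-\Delta^2}\right).$$
We have $|p|\le1$ on $\operatorname{supp}\mu\setminus\{a\}$, and
$$p(a)\ge\tfrac12\Big(\frac{B+\Delta}{B-\Delta}\Big)^{\lfloor n/2\rfloor}\ge\tfrac12e^{(n-1)\Delta/B}.$$
Since $\eta\le B/(\sqrt w\,p(a))$, the bound follows.

For the second part take $p=S_k(|x-a|/B)^{D+1}$, with $k\asymp n$ and $\deg p\le n$. By (A.4) and a dyadic decomposition,
$$\int|x-a|^2p^2\,d\mu\le Cn^{-2}\sum_{j\ge0}2^{-2Dj}\,\mu\big(0<|x-a|\le2^j/n\big).$$
The right side is $o(n^{-2D})$ by dominated convergence, so $N\eta\to0$. On an algebraic curve $N=O(n)$, and the mass condition for $D=1$ always holds. ∎

### A.3. Proof of Theorem 5.3

Let $\mathcal H'=\{p\in\mathcal P_n:p(a^j)=0\text{ for all }j\}$. Let $q_i\in\mathcal P_n$ minimize $\|q\|_\nu$ subject to $q(a^j)=\delta_{ij}$, and put $\eta_i=\|q_i\|_\nu$. Each $q_i$ is orthogonal to $\mathcal H'$ in $L^2(\nu)$, hence also in $L^2(\mu)$.

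Multiplying a Christoffel minimizer by linear factors that vanish at the other atoms gives
$$\Lambda_n^\nu(a^i)\le\eta_i^2\le C\Lambda^\nu_{n-r}(a^i).$$
Thus $\eta_i=e^{-nV(a^i)+o(n)}$ by (A.3). Theorem 5.1 with $p=q_i$, Markov's inequality and the Borel–Cantelli lemma prove the first claim.

For the second claim, assume that $i=1$ and $a^1=0$. Choose a unit vector $e$ with $e\cdot x\ge c_1>0$ on $K$. We may assume that $\theta\cdot a^j\ne0$ for $j\ge2$.

*Upper bound.* We use a monotonicity argument of Wegner type. For $y\in\mathbb R^d$, let $X_y'$ be the compression of $X_y$ to $\mathcal H'$. Since $X_e'\succeq c_1I$, each ordered eigenvalue of $X'_{y+te}$ increases in $t$ at rate at least $c_1$. By Fubini's theorem, the set of $y$ in the unit ball for which $X_y'$ has an eigenvalue in $[-\gamma,\gamma]$ has volume at most $CN\gamma$.

If a unit vector $\theta$ lies in this set, so does the segment $[0,1]\theta$. Take $\gamma=n^{-d-2}$. By Borel–Cantelli, for almost every $\theta$ and all large $n$, the operator $X_\theta'$ has no eigenvalue in $[-\gamma,\gamma]$.

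The vectors $q_j/\sqrt{w_j}$ span $(\mathcal H')^\perp$ and are orthonormal up to exponentially small errors. They satisfy $\|(X_\theta-\theta\cdot a^j)q_j\|_\mu\le C\eta_j$. Hence $X_\theta$ is exponentially close in norm to $X'_\theta\oplus\operatorname{diag}(\theta\cdot a^j)$. By Weyl's inequality it has exactly one eigenvalue in $[-\gamma/2,\gamma/2]$, counted with multiplicity. Let $v$ be its unit eigenvector.

Since $\|X_\theta q_1\|_\mu\le C\eta_1$, the component of $q_1$ orthogonal to $v$ has norm at most $C\eta_1/\gamma$. So $v$ is within $C\eta_1/\gamma$ of $\pm q_1/\|q_1\|_\mu$, and
$$|z(v)|\le C\int_{x\ne0}v^2\,d\mu\le C\eta_1^2/\gamma^2=e^{-2nV(0)+o(n)}.$$

*Lower bound.* Let $v=v^{(n)}$ be any unit eigenvectors with $z(v)\to0$. Their eigenvalues $\lambda$ also tend to $0$. Testing (2.1) with $q_j$ gives
$$w_j(\theta\cdot a^j-\lambda)\,v(a^j)=-\int(\theta\cdot x-\lambda)\,v\,q_j\,d\nu .$$
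So $|v(a^j)|\le C\eta_j\|v\|_\nu$ for $j\ge2$, and consequently $e\cdot z(v)\ge(c_1-o(1))\|v\|_\nu^2$. This forces $\|v\|_\nu\to0$, and hence $w_1v(0)^2\to1$. Therefore
$$|z(v)|\ge c\|v\|_\nu^2\ge c\,v(0)^2\Lambda_n^\nu(0)=e^{-2nV(0)+o(n)}.\qquad∎$$

### A.4. Proof of Theorem 5.4

After a rotation and a dilation, $\theta=e_1$ and $\operatorname{supp}\mu$ has diameter at most $1/2$. Let $(\lambda_j,v_j)$ be the eigenpairs of $X_1$ for $\mu$, and put
$$G_a(\lambda)=\sum_j\frac{v_j(a)^2}{\lambda_j-\lambda}.$$
A nonzero polynomial $v=\sum c_jv_j$ is an eigenvector for $\mu_a$ with eigenvalue $\lambda$ exactly when
$$(\lambda_j-\lambda)c_j=w(\lambda-a_1)\,v(a)\,v_j(a)\quad\text{for all }j.$$
For $\lambda\notin\{\lambda_j\}$, this is solvable exactly when $\lambda$ satisfies the secular equation of a rank-one perturbation,
$$w(\lambda-a_1)\,G_a(\lambda)=1.\tag{A.5}$$
In that case $c_j$ is proportional to $v_j(a)/(\lambda_j-\lambda)$. So $\lambda$ is simple, and
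$$\|v\|_\mu^2=v(a)^2\,G_a'(\lambda)/G_a(\lambda)^2.\tag{A.6}$$

The main difficulty is to exclude cancellation in $G_a(a_1)$.

**Proposition A.1.** $\displaystyle\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \big|\{a\in K:|G_a(a_1)|<\delta n^{d+1}\}\big|=0.$

We prove this in Section A.6. Choose a compact $K'\subset\operatorname{int}K$ with $|K\setminus K'|\le\varepsilon/2$, and consider three conditions on $a\in K'$:

1. $|\lambda_j-a_1|\ge\delta n^{-d}$ for all $j$;
2. $G_a'(a_1)\le\delta^{-2}n^{2d+1}$;
3. $|G_a(a_1)|\ge\delta n^{d+1}$.

Condition 1 fails on a set of measure $O(\delta)$.

For condition 2, write $a=(a_1,a')$. The univariate version of (A.2) gives
$$v_j(a)^2\le Cn\int_{\{s:(s,a')\in K\}}v_j(s,a')^2\,ds .$$
The integral of $v_j(a)^2/(\lambda_j-a_1)^2$ over the set where condition 1 holds is therefore at most $Cn^{d+1}/\delta$. Summing over $j$ and using Markov's inequality, we see that condition 2 fails on a further set of measure $O(\delta)$.

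Together with Proposition A.1, this lets us fix $\delta$ so that, for large $n$, all three conditions hold outside a subset of $K$ of measure at most $\varepsilon$.

Take such an $a$, and suppose that $G_a(a_1)>0$. The other sign is symmetric. For large $n$, condition 1 shows that $G_a$ has no pole in $[a_1,\,a_1+(w\delta n^{d+1})^{-1}]$, and that $0\le G_a'\le4G_a'(a_1)$ there. By condition 3, the left side of (A.5) rises from $0$ to at least $1$ on this interval. Hence (A.5) has a root $\lambda$ in it, and $G_a(\lambda)\ge\delta n^{d+1}$.

The unit eigenvector has $v(a)^2\le1/w$. So (A.6) gives $\|v\|_\mu^2\le4/(w\delta^4n)$. The remaining estimates follow from
$$z(v)-a=\int(x-a)v^2\,d\mu,\qquad wv(a)^2=1-\|v\|^2_\mu,\qquad\int v\,d\mu_a=wv(a)+O(\|v\|_\mu).\qquad∎$$

### A.5. Polynomials at scale $1/n$

By Lebesgue differentiation, almost every $b\in K$ has the following properties:

- $b\in\operatorname{int}K$, and $\mu(B(b,t))\le Ct^d$ for all $t>0$;
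- for some $\rho>0$, the image $\mu_n$ of $\rho^{-1}n^d\mu$ under $x\mapsto u=n(x-b)$ converges vaguely to Lebesgue measure.

We call such a point *regular*. At a regular point, $\int g_n\,d\mu_n\to\int g\,du$ whenever continuous functions $g_n$ converge locally uniformly to $g$ and $|g_n|\le C(1+|u|)^{-d-1}$ on $\operatorname{supp}\mu_n$.

Write $\check\beta(u)=(2\pi)^{-d}\int\beta(\xi)e^{-i\xi\cdot u}\,d\xi$. The next lemma is a local Paley–Wiener description of polynomial spaces. Huang [14] proved one for centrally symmetric convex bodies with continuous densities, following the universality results of [15]. We include a proof for the sets and measures needed here. Polynomials may now have complex coefficients.

**Lemma A.2.** *For each regular $b$ there is a symmetric convex body $\Omega\subset\mathbb R^d$ with the following properties.*

1. *If $\beta\in C_c^\infty(\operatorname{int}\Omega)$, there are polynomials $h_n$ of degree at most $n$ with $\|(1+|u|)(\check\beta-h_n)\|_{\mu_n}\to0$.*
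2. *Let $\deg p_n\le n$ and $\|p_n\|_{\mu_n}\le1$. Then $(p_n)$ is a normal family on $\mathbb C^d$. Each limit has the form $f(u)=\int_\Omega F(\xi)e^{i\xi\cdot u}\,d\xi$ with $\|F\|_{L^2}\le1$.*

*Proof.* Let $\Omega_0$ be the set of $\xi\in\mathbb R^d$ for which there are $m\ge1$ and a polynomial $P$ with
$$\deg P\le m,\qquad|P|\le1\text{ on }K,\qquad P(b)=1,\qquad\nabla P(b)=im\xi .$$
Let $\Omega$ be its closure.

Conjugating coefficients shows that $\Omega_0$ is symmetric. The product $P^{m'}P'^{\,m}$ shows that it is closed under midpoints. It is bounded by Bernstein's inequality. It contains a neighborhood of $0$: take $P=1+it-t^2$ with $t=y\cdot(x-b)$ and $|y|\le1$, for which $|P|^2=1-t^2+t^4\le1$ on $K$. So $\Omega$ is a symmetric convex body.

*Part 1.* Consider continuous functions that are $O((1+|u|)^{-d-2})$. Those which can be approximated as in the statement form a linear subspace $\mathcal A$. For each $g$ in the class, $\|(1+|u|)g\|_{\mu_n}\to\|(1+|u|)g\|_{L^2}$. Hence $\mathcal A$ is closed in the class for this weighted $L^2$ norm.

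Choose $\kappa\in(0,1)$ with $\operatorname{supp}\beta\subset(1-\kappa)\Omega$. Let $0<\epsilon<\kappa/(d+2)$, and let $k\sim\epsilon n$ be odd. Fix a polynomial $Z$ with $Z(b)=1$ that vanishes at every $a^i$. For $\xi\in\Omega_0$ with witness $(P,m)$, consider
$$P(x)^{\lfloor(1-\kappa)n/m\rfloor}\,S_k(|x-b|)^{d+2}\,Z(x),\qquad x=b+u/n .$$
For large $n$ this polynomial has degree at most $n$. It is bounded by $C(1+|u|)^{-d-2}$ on $\operatorname{supp}\mu_n$. It converges locally uniformly to $e^{i(1-\kappa)\xi\cdot u}\Psi_\epsilon(u)$, where $\Psi_\epsilon(u)=\operatorname{sinc}(\epsilon|u|)^{d+2}$. So these limits belong to $\mathcal A$.

Riemann sums for $\check\beta$ with nodes in $(1-\kappa)\Omega_0$ converge boundedly and pointwise. Thus $\check\beta\,\Psi_\epsilon\in\mathcal A$. Letting $\epsilon\to0$ gives $\check\beta\in\mathcal A$.

*Part 2.* Normality follows from (A.2). Let $p_n\to f$ along a subsequence. Vague convergence gives $\|f\|_{L^2}\le1$. It remains to show that each frequency $\xi_0$ in the spectrum of $f$ lies in $\Omega$.

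Fix $\epsilon>0$. Choose a Schwartz function $\phi$ such that $g=f*\phi$ is nonzero and has spectrum in $B(\xi_0,\epsilon)$. Bernstein's inequality gives $|\nabla g-i\xi_0g|\le\sqrt d\,\epsilon\|g\|_\infty$. Replace $\phi$ by a function in $C_c^\infty$ that is close to it in $H^1$. This changes $g$ and $\nabla g$ uniformly little, and $g$ still vanishes at infinity. After translating $\phi$ and multiplying it by a constant,
$$g(0)=\|g\|_\infty=1,\qquad|\nabla g(0)-i\xi_0|\le2\sqrt d\,\epsilon .$$

For odd $k\sim\epsilon n$, put
$$W_n(u)=(p_n*\phi)(u)\;S_k(|u|/n)\;(1-|u|^2/n^2)^k .$$
This polynomial has degree at most $n+3k$. It converges locally uniformly, with its derivatives, to $g(u)\operatorname{sinc}(\epsilon|u|)$, whose modulus has its only global maximum at $0$.

Let $K^\delta$ be the closed $\delta$-neighborhood of $K$, with $\delta<1/2$. Choose $t>0$ with $\overline B(b,t)\subset\operatorname{int}K$. For $|u|\le tn$, (A.2) and (A.4) give $|W_n(u)|\le C/|u|$. On the rest of $n(K^\delta-b)$, (A.1) gives
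$$|W_n|\le Cn^de^{Cn\sqrt{2\delta}}(1-t^2)^k,$$
which tends to $0$ once $\delta$ is small. So the maximum of $|W_n|$ on $n(K^\delta-b)$ is attained at points $u^{(n)}\to0$.

Set $P(x)=W_n(n(x-b)+u^{(n)})/W_n(u^{(n)})$. For large $n$ we have $|P|\le1$ on $K$ and $P(b)=1$. Since $b$ is an interior maximum of $|P|$, the vector $\nabla P(b)$ is purely imaginary. Thus $-i\nabla P(b)/(n+3k)\in\Omega_0$. In the limit, $-i\nabla g(0)/(1+3\epsilon)\in\Omega$. Letting $\epsilon\to0$ gives $\xi_0\in\Omega$. ∎

### A.6. Proof of Proposition A.1

We argue by contradiction. Cancellation on a set of positive measure will force each eigenvector to vanish locally on its own hyperplane $\{x_1=\lambda_j\}$. This will contradict the completeness of the eigenbasis. When $d=1$, the variables $y$ and $\xi'$ below are absent, and functions of them are constants.

**Step 1: rescaling.** If the proposition fails, then along a subsequence there are $\delta_n\to0$ such that the sets
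$$Y_n=\{a\in K:|G_a(a_1)|<\delta_nn^{d+1}\}$$
have measure at least $c$. Put $Y_n(b)=\{u\in[0,1]^d:b+u/n\in Y_n\}$. Then $\int|Y_n(b)|\,db=|Y_n|$. By the reverse Fatou lemma, there are a regular point $b$ and a further subsequence along which $|Y_n(b)|\ge c'>0$. All limits below are taken along this subsequence.

Put $s_j=n(\lambda_j-b_1)$ and $f_j(u)=\rho^{1/2}n^{-d/2}v_j(b+u/n)$. The $f_j$ form an orthonormal basis of $\mathcal P_n$ in $L^2(\mu_n)$, and
$$\int(u_1-s_j)\,f_j\,p\,d\mu_n=0\qquad(\deg p\le n).\tag{A.7}$$
The function
$$\gamma_n(u)=\sum_j\frac{f_j(u)^2}{s_j-u_1}$$
satisfies $|\gamma_n|\le\rho\delta_n$ on $Y_n(b)$.

By (A.2), $\sum_j|f_j(u)|^2\le Ce^{C|u|}$ on $\mathbb C^d$. The mean value inequality then gives, for each $M$,
$$\sum_j\ \sup_{|u|\le M}|f_j(u)|^2\le C_M .\tag{A.8}$$

Let $\Omega$ be as in Lemma A.2. Fix a nonzero product $\alpha(\xi)=\psi(\xi_1)g(\xi')$ in $C_c^\infty(\operatorname{int}\Omega)$. Put
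$$q=\check\alpha,\qquad R=\max\big(1,\ 2\|u_1q\|_{L^2}/\|q\|_{L^2}\big),\qquad J=\{j:|s_j|\le R\}.$$
Let $q_n$ approximate $q$ as in Lemma A.2(1). Parseval's identity gives $\sum_j|\int q_nf_j\,d\mu_n|^2=\|q_n\|_{\mu_n}^2$. By (A.7) and Bessel's inequality, $\sum_js_j^2|\int q_nf_j\,d\mu_n|^2\le\|u_1q_n\|^2_{\mu_n}$. Hence
$$\liminf_n\ \sum_{j\in J}\Big|\int qf_j\,d\mu_n\Big|^2\ge\tfrac34\|q\|_{L^2}^2 .\tag{A.9}$$

**Step 2: the residues vanish.** For $y\in\mathbb C^{d-1}$, let $T_n(y)=\sum_{j\in J}f_j(s_j,y)^2$. By (A.8), we may assume that $T_n$ converges locally uniformly to an entire function $T$. We claim that $T=0$.

By Fubini's theorem and the reverse Fatou lemma, a set of real $y$ of positive measure has the following property. Along a subsequence depending on $y$, the slices $\{t:(t,y)\in Y_n(b)\}$ have length bounded below. Since $T$ is entire, it suffices to prove that $T(y)=0$ for these $y$.

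Fix such a $y$ and its subsequence, and write
$$\gamma_n(t,y)=\int\frac{d\tau_n(s)}{s-t}+A_n(t),\qquad\tau_n=\sum_{|s_j|\le3R}f_j(s_j,y)^2\,\delta_{s_j}.$$
By (A.8), the positive measures $\tau_n$ have bounded mass. The remainder is
$$A_n(t)=\sum_{|s_j|\le3R}\frac{f_j(t,y)^2-f_j(s_j,y)^2}{s_j-t}+\sum_{|s_j|>3R}\frac{f_j(t,y)^2}{s_j-t}.$$
It is analytic on $|t|<2R$ and real for real $t$. By (A.8), it is bounded there by a constant $C_1$.

On the upper half of this disc, $\operatorname{Im}\gamma_n\ge-C_1$. So the rational functions
$$\Phi_n(t)=\frac{\gamma_n(t,y)}{\gamma_n(t,y)+i(C_1+1)}$$
are bounded there by $C_1+2$. They are at most $\rho\delta_n$ in modulus on subsets of $[0,1]$ whose length is bounded below. By the two-constants theorem, $\Phi_n\to0$ throughout the half-disc, and hence $\gamma_n(\cdot,y)\to0$ there.

Let $(\tau,A)$ be any subsequential limit of $(\tau_n,A_n)$. Then $\int(s-t)^{-1}\,d\tau(s)=-A(t)$ in the half-disc. Since $A$ is analytic and real on $(-2R,2R)$, Stieltjes inversion shows that $\tau$ vanishes on that interval. Therefore $T(y)=\lim\tau_n([-R,R])=0$.

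**Step 3: a decomposition of $q$.** Fix $\epsilon>0$. Let $\chi\in C_c^\infty(\operatorname{int}\Omega)$ satisfy $0\le\chi\le1$, with $\chi=1$ near $\operatorname{supp}\alpha$. Put
$$\beta(\xi)=\frac{\chi(\xi)\,g(\xi')}{\int\chi(t,\xi')\,dt},$$
extended by zero where $g=0$. Then $\int\beta\,d\xi_1=g$.

As $\chi$ increases to $1$ on $\operatorname{int}\Omega$, the function $\beta$ converges in $L^2(\Omega)$ to a bounded function of $\xi'$ alone. We can therefore choose $\chi$ and $\omega\in C_c^\infty(\mathbb R^{d-1})$ so that
$$\|\beta-\hat\omega\|_{L^2(\Omega)}\le\epsilon,\qquad\hat\omega(\xi')=\int\omega(y)e^{i\xi'\cdot y}\,dy .$$

For $s\in\mathbb C$, put $\zeta(s)=\int\psi(t)e^{-ist}\,dt$ and
$$\ell_s(\xi)=ie^{is\xi_1}\int_{-\infty}^{\xi_1}\big(e^{-ist}\alpha(t,\xi')-\zeta(s)\beta(t,\xi')\big)\,dt .$$
The integrand has total integral zero in $t$. So $\ell_s$ is supported in the convex hull of $\operatorname{supp}\chi$, which lies in $\operatorname{int}\Omega$ because $\Omega$ is convex.

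We have $(-i\partial_1-s)\ell_s=\alpha-\zeta(s)e^{is\xi_1}\beta$. Taking Fourier transforms,
$$q(u)=\zeta(s)\,\check\beta(u-se_1)+(u_1-s)\,\check\ell_s(u).$$
Set $s=s_j$ and integrate against $f_j\,d\mu_n$. This gives
$$\int qf_j\,d\mu_n=\zeta(s_j)\int\omega(y)f_j(s_j,y)\,dy+\zeta(s_j)D_{s_j}(f_j)+H_j(s_j),\tag{A.10}$$
where
$$D_s(p)=\int p(u)\,\check\beta(u-se_1)\,d\mu_n-\int\omega(y)\,p(s,y)\,dy,\qquad H_j(s)=\int(u_1-s_j)\,\check\ell_s\,f_j\,d\mu_n .$$

**Step 4: the three terms are small.** By Step 2 and the Cauchy–Schwarz inequality, the first term of (A.10) tends to zero in $\ell^2(J)$.

For the other two, we use Poisson's formula. For entire functions $\Theta_j$ it gives
$$\sum_{j\in J}|\Theta_j(s_j)|^2\le\frac3{2\pi}\int_0^{2\pi}\sum_{j\in J}|\Theta_j(2Re^{it})|^2\,dt .\tag{A.11}$$
Fix $s$ with $|s|=2R$.

The quantity $(\sum_j|D_s(f_j)|^2)^{1/2}$ equals $|D_s(p_n)|$ for some polynomial $p_n$ with $\deg p_n\le n$ and $\|p_n\|_{\mu_n}=1$. Along any subsequence on which $p_n$ converges as in Lemma A.2(2),
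$$D_s(p_n)\longrightarrow\int_\Omega F(\xi)\,e^{is\xi_1}\big(\beta(\xi)-\hat\omega(\xi')\big)\,d\xi .$$
The tails of the $\mu_n$-integral are controlled here by the Cauchy–Schwarz inequality. So $\limsup_n\sum_j|D_s(f_j)|^2\le C\epsilon^2$, where $C$ depends only on $R$ and $\Omega$.

Next, let $h_n$ approximate $\check\ell_s$ as in Lemma A.2(1). By (A.7), we may replace $\check\ell_s$ by $\check\ell_s-h_n$ in $H_j(s)$. Bessel's inequality then gives $\sum_{j\in J}|H_j(s)|^2\to0$.

By Bessel's inequality and (A.8), both sums are bounded uniformly in $n$ and in $s$ on the circle. We may therefore apply the reverse Fatou lemma in (A.11). With (A.10), this yields
$$\limsup_n\sum_{j\in J}\Big|\int qf_j\,d\mu_n\Big|^2\le C\epsilon^2 ,$$
where $C$ does not depend on $\epsilon$. For small $\epsilon$ this contradicts (A.9). ∎

### A.7. Proof of Theorem 5.5

Take $\theta=e_1$, and let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal P_n$. By (2.1), $(x_1-\lambda_k)v_k=(I-\Pi)x_1v_k$. The operator $(I-\Pi)x_1$ on $\mathcal P_n$ has bounded norm and vanishes on $\mathcal P_{n-1}$, so its rank is $O(n^{d-1})$. Hence $\sum_k\|(x_1-\lambda_k)v_k\|_\mu^2\le Cn^{d-1}$. By the Cauchy–Schwarz inequality,
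$$\frac1N\sum_k\int|x_1-\lambda_k|\,v_k^2\,d\mu\le Cn^{-1/2}.\tag{A.12}$$

*Part 1.* We use [16, Theorem B]. Suppose that $\mu$ has compact non-pluripolar support, and that $\sup_{\operatorname{supp}\mu}|p|\le e^{o(n)}\|p\|_\mu$ on $\mathcal P_n$. Then $N^{-1}\sum_kv_k^2\,\mu$ converges weakly to the equilibrium measure of the support.

The hypothesis holds by (A.1), and finitely many points do not affect the equilibrium measure. For Lipschitz $\varphi$, (A.12) lets us replace $\varphi(\lambda_k)$ by $\varphi(x_1)$ inside $\int(1,x)v_k^2\,d\mu$, after averaging over $k$. The claim follows. Continuous $\varphi$ are handled by uniform approximation.

If $\mu$ has a bounded density, as in Section 7, testing $\Lambda_n^\mu$ with powers of $S_k$ gives $\sum_kv_k^2\ge cn^d$ on $K$. In that case $\mu_K\ge c\,dx|_K$.

*Part 2.* Write $\nu=\rho\,dx|_K$ for the continuous part. Fix $l\ge2$, and let $D=x_l\partial_1-x_1\partial_l$. This operator preserves $\mathcal P_n$. Parseval's identity on circles gives $\|Dp\|_\nu\le Cn\|p\|_\nu$.

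The field $D$ is divergence-free and tangent to $\partial K$, so $\int_KD\big((x_1-\lambda_k)v_k^2\rho\big)\,dx=0$. Expanding,
$$\int x_lv_k^2\,d\nu=-2\int(x_1-\lambda_k)\,v_k\,Dv_k\,d\nu-\int(x_1-\lambda_k)\,v_k^2\,(D\log\rho)\,d\nu.\tag{A.13}$$
By (A.12), the mean absolute value over $k$ of the last term is $O(n^{-1/2})$.

Let $\mathcal H'\subset\mathcal P_n$ be the polynomials that vanish at the atoms. Let $\phi_1,\dots,\phi_{r'}$ be an orthonormal basis of its orthogonal complement in $(\mathcal P_n,\|\cdot\|_\nu)$. Here $r'$ is at most the number of atoms. By (2.1), $(x_1-\lambda_k)v_k$ is $\nu$-orthogonal to $\mathcal H'$. So the first integral on the right of (A.13) equals
$$\sum_i\langle v_k,(x_1-\lambda_k)\phi_i\rangle_\nu\,\langle v_k,D^*\phi_i\rangle_\nu ,$$
where the adjoint is taken in $(\mathcal P_n,\|\cdot\|_\nu)$.

Since $\nu\le\mu$, we have $\sum_k\langle v_k,h\rangle_\nu^2\le\|h\|_\nu^2$ for every $h$. The $\lambda_k$ are bounded, so the absolute values of these integrals sum to $O(n)$. The atoms contribute $O(1)$ to $\sum_k|(z_k)_l|$, because $w\sum_kv_k(a)^2\le1$ at an atom $a$ of mass $w$. As $N\asymp n^d$ and $d\ge2$, the estimate follows.

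For radial $\rho$ and no atoms, both terms on the right of (A.13) vanish. ∎

### A.8. Proof of Theorem 6.1

Assume that $a=0$. Let $\Sigma$ be the cone of sums of squares, and let $T=Q+(f-f^*)\mathbb R[x]$. This Archimedean quadratic module defines the set $\mathcal M$ of minimizers.

**Step 1: positivity on $T$.** We claim that for each fixed $t\in T$ and all large $n$,
$$L_n(tp^2)\ge0\qquad(\deg p\le n/3).\tag{A.14}$$
Write $f-f^*=\sum g_jh_{ji}^2$. For large $n$, optimality gives $L_n(f)=f^*$, so every $L_n(g_jh_{ji}^2)$ vanishes. The Cauchy–Schwarz inequality for the localizing forms gives $L_n(g_jh_{ji}\cdot h_{ji}hp^2)=0$ for each fixed polynomial $h$. Hence $L_n((f-f^*)hp^2)=0$, and (A.14) follows.

**Step 2: a local certificate.** We find polynomials $u,\sigma$ and an integer $s\ge1$ with
$$u(0)>0,\qquad\sigma T\subset T,\qquad-u\sigma-|x|^{2s}\in T.\tag{A.15}$$

In case (a), $T$ is a preordering. Let $u=\delta^2-|x|^2$, with $\delta$ so small that $\mathcal M\cap\{u\ge0\}=\{0\}$. The Krivine–Stengle theorem [19, Ch. 2] states that if a polynomial vanishes on the set defined by a finitely generated preordering, then minus some even power of it belongs to that preordering. Thus $-|x|^{2s}=t+u\sigma$ with $t,\sigma\in T$, which is (A.15).

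In case (b), let $y_j\ge0$ be the multipliers, and put
$$F=f-f^*-\sum_jy_jg_j(1-Mg_j)^2 .$$
Then $-F\in T$, $F(0)=0$ and $\nabla F(0)=0$. The Hessian of $F$ at $0$ is that of the Lagrangian plus $4M\sum_jy_j\nabla g_j\nabla g_j^{\mathsf T}$. It is positive definite for large $M$. After scaling $F$, its quadratic part is at least $3|x|^2$.

Write the higher-order part of $F$ as $2\sum_ix_ir_i$, where each $r_i$ contains only monomials of degree at least $2$. For large $C$ and $k$, the polynomial $C|x|^4(1+|x|^2)^k-\sum_ir_i^2$ lies in $\Sigma$. Completing the squares $(x_i+r_i)^2$ gives
$$F-2|x|^2+C|x|^4(1+|x|^2)^k\in\Sigma .$$
Adding $-F$ gives (A.15) with $s=1$, $\sigma=|x|^2$ and $u=1-C|x|^2(1+|x|^2)^k$.

**Step 3: a peaked polynomial.** Let $T'=T-u\Sigma$. By (A.15), $\sigma T'\subset T$. The module $T'$ is Archimedean, and it defines the compact set $\mathcal M\cap\{u\le0\}$, which excludes $0$. By Putinar's theorem [19, Ch. 5], every polynomial that is positive on this set belongs to $T'$.

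Let $q=1-|x|^2/B^2$, where $\mathcal M\subset B(0,B)$. Then $\vartheta-q^2\in T'$ for some $\vartheta\in(0,1)$, and $C+u\in T'$ for some $C$. Put $k=\lfloor n/6\rfloor$ and $m_j=L_n(|x|^{2j}q^{2k})$. Repeated use of (A.14), for finitely many fixed elements of $T$, gives
$$m_s\le L_n(-u\sigma q^{2k})\le C\,L_n(\sigma q^{2k})\le C\vartheta^kL_n(\sigma)\le C'\vartheta^k .$$
The last step uses the Archimedean property.

By (6.1), $m_0\ge n^{-C}$. The Cauchy–Schwarz inequality gives $m_j^2\le m_{j-1}m_{j+1}$. Therefore
$$m_1/m_0\le(m_s/m_0)^{1/s}\le Ce^{-cn}.$$
Theorem 5.1 with $p=q^k$ completes the proof. ∎
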